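# SHARP RECOVERY THRESHOLDS FOR MULTI-BIT LLM WATERMARKING WITH TRELLIS COUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a trellis-coupled watermark, each token depends on a hashed window of $w$ consecutive symbols of a payload in $\mathbb F_q^N$. The existing guarantee, proved for `TrellisMark` under a score-margin assumption, asks for order $N\log N$ tokens whenever Viterbi decoding takes polynomial time. We reduce this to order $N+\Lambda$, where $\Lambda=(N\log N)/w$. We then remove the assumption and find exact thresholds. For any language model, recovery passes from failure to success when an explicit statistic of the text crosses $\Lambda$. We also optimize over the scheme. Let $\rho=\min\{1,(\log_qN)/w\}$. On high-entropy models with a KL budget of $b$ nats per token, the best nonadaptive scheme needs $\Lambda/(1-e^{-\rho b})$ tokens to first order as $w\to\infty$. With online strength allocation and trellis decoding, the optimum drops to $\max\{\Lambda,N\log q/b\}$. For distortion-free embedding, we determine the optimal threshold for every model.

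## 1 INTRODUCTION

A multi-bit watermark places a message, such as a user identifier, in the output of a large language model (LLM), so that a key holder can later trace the text. Many schemes hash the recent context to decide which part of the message the next token carries (Yoo et al., 2024; Qu et al., 2024). The decoder then needs no alignment with the original text, but some parts of the message receive few tokens by chance.

`TrellisMark` (Anonymous, 2026) eases this problem by letting each token depend on a window of $w$ out of $N$ payload symbols. Its main theorem assumes context diversity and a cumulative score margin over every competing payload. It concludes that $T\gtrsim N(1+\log(N/w))$ tokens suffice. Since decoding costs $q^w$ per stage, this bound is of order $N\log N$ for every trellis of polynomial size. It has no matching lower bound, and it does not say whether online strength allocation shortens the text. We therefore ask: *exactly how many tokens does recovery from local windows require?*

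The answer is governed by two quantities,

$$\Lambda=\frac{N\log N}{w},\qquad \rho=\min\Big\{1,\frac{\log N}{w\log q}\Big\}.\tag{1}$$

The first is the number of random windows needed to cover the payload. The second reflects the dominant errors, which are short when $\rho=1$ and may be as long as a window, or longer, when $\rho<1$. Our results show that a context carrying $b$ nats is worth at most $1-e^{-\rho b}$, and that recovery requires a total of $\Lambda$.

We prove the following.

- Under the hypotheses of the `TrellisMark` theorem, order $N+\Lambda$ tokens suffice. With $w=\Theta(\log N)$, the text length is linear and decoding takes polynomial time (Proposition 1).
- Without those hypotheses, maximum-score decoding has a sharp threshold for every language model (Theorem 1).
- For $w\to\infty$, we find the optimal length over all nonadaptive local encoders and all decoders, with the exact constant. We do so under a KL budget for high-entropy models, and for distortion-free embedding in any model (Theorems 2 and 3).
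- We find the optimal length with online allocation and trellis decoding on high-entropy models. It is shorter by a factor of up to $1/(1-e^{-b})$ (Theorem 4).

## 2 Related Work

**Multi-bit Watermarking.** Our samplers use the green lists of Kirchenbauer et al. (2023) and the inverse-transform sampling of Kuditipudi et al. (2023). The closest result is the `TrellisMark` theorem described above. PathMark (Qiu et al., 2026) also uses a trellis, with the whole path entering every token. It proves distribution preservation and false-positive control, and it handles repeated contexts with counters, as we do in Theorem 3. CertMark (Batorski et al., 2026) bounds the error on hashed chunks by conditioning on the text, an idea that our Lemma 2 shares. Without the window restriction, constant rates and capacities are known (Christ & Gunn, 2024; He et al., 2025; Gilani et al., 2026), as are the surprisal criterion and the KL converse (Li et al., 2026). We determine what the restriction costs.

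**Convolutional and Windowed Codes.** Our upper bounds adapt the error-event analysis of Viterbi (1967) and Forney (1974), with the fractional union bound of Gallager (1965). Noiseless equations on random windows appear in Studholme & Blake (2006) and Dietzfelbinger & Walzer (2019). Chen et al. (2016) obtain coupon-collector thresholds for noisy local measurements.

**Lower Bounds on Error Probability.** Theorem 1(b) is a trellis counterpart of the tightness theorem of Gallager (1973). Our general converse adapts the change of measure of Haroutunian (1968) and the zero-rate bound of Shannon, Gallager & Berlekamp (1967). For the latter we follow the Ramsey argument of Komlós (1990); see Bondaschi & Dalai (2019). Upper and lower bounds meet here as they do for the Poisson channel (Wyner, 1988). Unlike those settings, ours has no fixed channel: the channel depends on the text, the context and the stage, and only its average divergence is bounded.

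## 3 Problem Formulation

Fix a prompt. At step $t\le T$, the model gives a distribution $p_t$, and the encoder samples $y_t\sim q_t$ at cost $D_t=D_{\rm KL}(q_t\|p_t)$. Logarithms are natural. The payload is $s\in\mathbb F_q^N$, extended by zeros. With $w=r+1\le N$, stage $j\in[N+r]$ has window $s[j]=(s_{j-r},\dots,s_j)$.

The context $x_t$ is a fixed function of $y_{<t}$. A step is *fresh* if its context has not occurred before. We use the random-key model of Anonymous (2026). Distinct contexts receive independent key values $(J_x,\xi_x)$, where the position $J_x$ is uniform on $[N+r]$ and the seed $\xi_x\sim P$ is independent of it.

An encoder is **nonadaptive** if it satisfies two conditions:

1. For some rule $Q$, it uses $q_t=Q(\cdot\mid y_{<t},J_{x_t},\xi_{x_t},s[J_{x_t}])$.
2. Averaged over the seeds, the law of the text $Y$ depends on neither the payload nor the positions.

Such an encoder is **distortion-free** if this law is that of the model. An **online** encoder may use the whole payload, the prefix and the key values of $x_1,\dots,x_t$.

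A **trellis decoder** maximizes a score $S(s')$ that is a sum over $t$ of functions of $s'[J_{x_t}]$. These functions are determined by the text and the key. Ties are broken uniformly.

Achievability results hold for every payload, and converses over schemes take the payload uniform. In asymptotic statements, $N\to\infty$, $q$ is fixed, and $w\le C\log N$ for a constant $C$. This is the range in which the trellis has polynomial size. In it, $\rho$ is bounded away from zero. The model may vary with $N$.

## 4 Trellis-Coupled Recovery

### 4.1 Linear Trellis Watermarks

Let $G=\mathbb F_q^H$. In a *linear trellis watermark*, the seed of $x$ consists of a uniform matrix $A_x\in\mathbb F_q^{H\times w}$ and an independent array $(\zeta_{x,c})_{c\in G}$ whose law is invariant under translation of $c$. The target color is $c_x(s)=A_xs[J_x]$. The distribution $q_t$ is determined by $y_{<t}$ and $\zeta_{x_t,c_{x_t}(s)}$. The decoder maximizes

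$$S(s')=\sum_t\varphi_t\big(\zeta_{x_t,c_{x_t}(s')}\big),$$

where the real functions $\varphi_t$ are determined by the text.

`TrellisMark` with fixed strength $\delta$ is the case $\zeta_{x,c}=\chi_x-c$, where $\chi_x$ colors the vocabulary uniformly by $G$. A token that matches the target on $K$ heads is reweighted by $W(K)$. Here $W(0)=1$ and $W(K)=e^{\delta(1+\beta(K-1))}$ for $K\ge1$, with $\beta\in[0,1]$. The score counts matching heads.

### 4.2 Recovery under the Margin Assumption

We first keep the original hypotheses, which allow the strength to be chosen online. For a competitor $\tilde s$, let $X_t$ be the contribution of step $t$ to $S(s)-S(\tilde s)$. Let $H_t$ count the heads on which their targets differ, and let $\mathcal G_t$ contain everything exposed just before $y_t$ is sampled.

**Proposition 1 (Linear length with logarithmic windows).** *Run `TrellisMark` with any online strength policy, and let $\gamma,\eta\in(0,1]$. Suppose that at least $\gamma T$ steps are fresh, except with probability $\varepsilon_{\rm ctx}$. Suppose also that $\sum_t\mathbb E[X_t\mid\mathcal G_t]\ge\eta\sum_tH_t$ for all competitors, except with probability $\varepsilon_{\rm mar}$. If*

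$$\kappa:=\frac{\gamma\eta^2(1-1/q)T}{8(N+r)}\ge\log(2q),$$

*then $\Pr[\hat s\ne s]\le\varepsilon_{\rm ctx}+\varepsilon_{\rm mar}+2qNe^{-\kappa w}$.*

Thus $T\gtrsim(N+\Lambda)/(\gamma\eta^2)$ suffices. The factor $\log(N/w)$ in the earlier bound becomes $(\log N)/w$.

### 4.3 The Sharp Threshold

Recenter the arrays at the embedded payload by setting $\zeta'_{x,c}=\zeta_{x,c+c_x(s)}$. Let $\mathcal Y$ be the sigma-field generated by the text and these arrays. For each context that occurs, define its *profile* $g_x$ and a moment generating function:

$$g_x(c)=\sum_{t:x_t=x}\big[\varphi_t(\zeta'_{x,c})-\varphi_t(\zeta'_{x,0})\big],\qquad M_x(\theta)=\frac1{|G|}\sum_{c\in G}e^{\theta g_x(c)}.$$

The *evidence* in the text is

$$\mathcal E=\sup_{\theta\ge0}\sum_x\big(1-M_x(\theta)^\rho\big).\tag{2}$$

**Theorem 1 (Sharp recovery threshold under local coupling).** *Fix $\varepsilon\in(0,1)$. The following hold for every language model and every linear trellis watermark.*

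*(a) For all $N\ge2$ and all $w$, on the event $\mathcal E\ge(1+\varepsilon)(1+r/N)\Lambda$,*

$$\Pr[\hat s\ne s\mid\mathcal Y]\le qN^{-\varepsilon}\Big(1+\frac{w}{\varepsilon\log N}\Big).$$

*(b) Fix $H$ and $C$, with $w\le C\log N$. Consider the event that at most $C\Lambda$ contexts occur, all profiles take integer values in $[-C,C]$, and $\mathcal E\le(1-\varepsilon)\Lambda$. Uniformly on this event,*

$$\Pr[\hat s=s\mid\mathcal Y]=o(1).$$

Part (a) makes no assumption on margins, entropy or repeated contexts. Both parts remain true after edits by a party whose only access to the key is the text itself. In that case $\mathcal Y$ includes the edited text, and $\mathcal E$ is computed from it.

Suppose that `TrellisMark` scores only fresh steps. The profiles are then bounded integers. If $y_t$ matches $K_t$ heads, the evidence is

$$\mathcal E=\sup_{\theta\ge0}\sum_{t\text{ fresh}}\Big[1-e^{-\rho\theta K_t}\Big(\frac{e^\theta+q-1}{q}\Big)^{\rho H}\Big].\tag{3}$$

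This lets us replace the margin assumption by a condition on entropy.

**Corollary 1.** *Use this decoder with a fixed strength $\delta>0$. Suppose that $\sum_{t\text{ fresh}}(1-\|p_t\|_2^2)\ge hT$ with probability $1-o(1)$. Then the error is $o(1)$ for $T\ge C_1h^{-2}(N+\Lambda)$, where $C_1$ depends only on $q,H,\delta$.*

The results of this section are proved in Appendices A and B.

## 5 Optimal Local Embedding

We now allow arbitrary local maps, samplers and decoders.

### 5.1 Embedding under a KL Budget

Call a model *diffuse* if $\|p_t\|_2^2=o(1/\log N)$ uniformly over prefixes. Equivalently, each step has collision entropy $\log\log N+\omega(1)$. Our constructions for diffuse models use the last $\lceil\log N\rceil$ generated tokens as the context, or all of them if there are fewer.

**Theorem 2 (Optimal nonadaptive length).** *Fix $b>0$ and $\varepsilon\in(0,1)$, and let*

$$T_{\rm na}=\frac{\Lambda}{1-e^{-\rho b}}.$$

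*(a) For a diffuse model and $T=\lceil(1+\varepsilon)T_{\rm na}\rceil$, some linear trellis watermark has $D_t\le b$ at every step and error $o(1)$. Its decoder uses neither the model nor the prompt.*

*(b) Let $w\to\infty$. For every model, every nonadaptive encoder with $\mathbb E\sum_tD_t\le bT$, and every decoder,*

$$\Pr[\hat s=s]\le T/T_{\rm na}+o(1).$$

The optimal sampler is a hard green list of density about $e^{-b}$. For $w\le\log_qN$, doubling the window halves the optimal length. As $w/\log_qN$ grows, the length approaches the unrestricted limit $N\log q/b$.

### 5.2 Distortion-Free Embedding

For a text $Y$, define

$$p_x=\prod_{t:x_t=x}p_t(y_t),\qquad U(Y)=\sum_x(1-p_x^\rho).$$

**Theorem 3 (Optimal distortion-free recovery).** *Fix $\varepsilon\in(0,1)$, and let $w\to\infty$ and $T\le C\Lambda$. For any model and context function, let $P^\star$ be the supremum of the success probability over distortion-free nonadaptive encoders and over decoders that know the model and prompt. With $Y$ drawn from the model,*

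$$\Pr[U(Y)\ge(1+\varepsilon)\Lambda]-o(1)\ \le\ P^\star\ \le\ \Pr[U(Y)>(1-\varepsilon)\Lambda]+o(1).$$

*A linear trellis watermark attains the lower bound.*

Each context contributes at most one to $U$, so this criterion accounts for entropy and context diversity together. For $w\ge\log_qN$, the threshold reads $\sum_x(1-p_x^\rho)/\rho=N\log q$. As $\rho\to0$, the left side increases to the total surprisal, which is the criterion for unrestricted codes (Li et al., 2026).

The converses of this section are proved in Appendix C, and the constructions are given in Appendix D.

## 6 Online Watermark Strength Allocation

An online encoder knows which parts of the payload have already been served. It can therefore save its budget for the rest.

**Theorem 4 (Optimal online length).** *Fix $b>0$ and $\varepsilon\in(0,1)$, and let*

$$T_{\rm on}=\max\Big\{\Lambda,\frac{N\log q}{b}\Big\}.$$

*(a) For a diffuse model and $T=\lceil(1+\varepsilon)T_{\rm on}\rceil$, some online encoder and trellis decoder have error $o(1)$, with $\sum_tD_t\le bT$ on every trajectory. The decoder uses neither the model nor the prompt.*

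*(b) For every model, every online encoder with $\mathbb E\sum_tD_t\le bT$, and every trellis decoder,*

$$\Pr[\hat s=s]\le T/T_{\rm on}+o(1).$$

This theorem includes bounded $w$. The policy is a hard-decision version of the recovery weight of Anonymous (2026): it embeds an equation only when that equation removes a surviving competitor. If $w\to\infty$ and $w\le\min\{1,b\}\log_qN$, then $T_{\rm na}/T_{\rm on}=1/(1-e^{-b})$. At $b=0.1$, online allocation therefore beats every nonadaptive scheme by a factor of about $10.5$. The proof is in Appendix E.

## 7 Conclusion

We have replaced the $N\log N$ guarantee for trellis-coupled watermarks by sharp thresholds, and measured the gain from online allocation. The thresholds are first-order asymptotics and are not numerical predictions for short payloads. Theorems 2(a) and 4(a) need diffuse models, a condition that deployed models do not meet at every step. The other results do not need it. We have not determined the best constant over all nonadaptive encoders for bounded $w$, or the best constant under a KL budget at bounded entropy.

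## A Finite-Length Recovery Analysis

Throughout the appendices, $L=\log N$.

A *burst* is a nonzero $e\in\mathbb F_q^N$ in which the indices of successive nonzero coordinates differ by at most $r$. Its *span* is the length of the smallest interval containing its support. A burst of span $\ell$ has $e[j]\ne0$ at exactly $\ell+r$ consecutive stages. Each of the at most $N$ starting points carries at most $q^\ell$ bursts of span $\ell$.

**Lemma 1.** *For a trellis decoder, if $S(s+e)\ge S(s)$ for some $e\ne0$, then this holds for some burst.*

*Proof.* Cut $e$ into bursts at the gaps larger than $r$. No window meets two of them. Hence $S(s+e)-S(s)$ is the sum of their score differences, and one of these is nonnegative. ∎

**Lemma 2 (Decoupling).** *A linear trellis watermark is nonadaptive. Given $\mathcal Y$, the pairs $(J_x,A_x)$ are independent and uniform, and*

$$S(s+e)-S(s)=\Delta(e):=\sum_xg_x(A_xe[J_x]).$$

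*Proof.* Condition on $s$ and on all pairs $(J_x,A_x)$. Each $\zeta'_x$ is then a fixed translate of $\zeta_x$, so the joint law of the recentered arrays does not depend on the conditioning. The text, and any edit of it, is generated from the entries $\zeta'_{x,0}$ and independent randomness. This proves the independence claims. The formula follows from the linearity of $c_x$. ∎

**Proof of Theorem 1(a).** Condition on $\mathcal Y$. Fix $\theta\ge0$, a starting point and a span $\ell$. Let $I$ be the corresponding set of $\ell+r$ stages, and put $\pi=(\ell+r)/(N+r)$.

Given the positions, the colors $A_xe[J_x]$ of such a burst are independent and uniform for $J_x\in I$, and are zero otherwise. By Markov's inequality and a union bound, some such burst has $\Delta(e)\ge0$ with probability at most

$$\min\Big\{1,\ q^\ell\prod_{x:J_x\in I}M_x(\theta)\Big\}\le q^{\rho\ell}\prod_{x:J_x\in I}M_x(\theta)^\rho.$$

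Averaging over the positions gives

$$q^{\rho\ell}\prod_x\big(1-\pi+\pi M_x(\theta)^\rho\big)\le q^{\rho\ell}\exp\Big(-\pi\sum_x\big(1-M_x(\theta)^\rho\big)\Big).$$

Optimize over $\theta$ and put $\kappa=\mathcal E/(N+r)\ge(1+\varepsilon)L/w$. Since $\rho\log q\le L/w$, Lemma 1 yields

$$\Pr[\exists e\ne0:\Delta(e)\ge0\mid\mathcal Y]\le N\sum_{\ell\ge1}q^{\rho\ell}e^{-\kappa(\ell+r)}\le\frac{qN^{-\varepsilon}}{1-e^{-\varepsilon L/w}}.\tag{4}$$

Finally, $1/(1-e^{-z})\le1+1/z$ for $z>0$. ∎

The bound (4) holds for any fixed profiles with $g_x(0)=0$ that satisfy the evidence condition. We use it again in Appendix E.

**Proof of Proposition 1.** Fix a burst $e$ of span $\ell$, and let $\tilde s=s+e$ and $\theta=\eta/H$. We have $|X_t|\le H_t\le H$, and $H_t$ is $\mathcal G_t$-measurable. As in Anonymous (2026), Hoeffding's lemma shows that

$$\Xi=\exp\Big(-\theta\sum_t\big(X_t-\mathbb E[X_t\mid\mathcal G_t]\big)-\frac{\theta^2H}{2}\sum_tH_t\Big)$$

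has mean at most one.

Draw the pairs $(J,A)$ of successive fresh steps from an infinite i.i.d. sequence. Let $V$ count the separating heads in its first $\lceil\gamma T\rceil$ terms. If both hypotheses hold and $\sum_tX_t\le0$, then $\Xi\ge e^{\eta^2V/(2H)}$. By Cauchy–Schwarz, this event has probability at most

$$\mathbb E\big[\Xi^{1/2}e^{-\eta^2V/(4H)}\big]\le\big(\mathbb Ee^{-\eta^2V/(2H)}\big)^{1/2}\le e^{-\kappa(\ell+r)}.$$

The last step uses $e^{-z}\le1-z/2$ on $[0,1]$, together with the mean $H(1-1/q)(\ell+r)/(N+r)$ of each term of $V$. By Lemma 1 it remains to sum over bursts, and $N\sum_{\ell\ge1}q^\ell e^{-\kappa(\ell+r)}\le2qNe^{-\kappa w}$. ∎

**Proof of Corollary 1.** At a fresh step, let $K(v)$ count the heads matched by token $v$. Since $W$ is nondecreasing,

$$\mathbb E_{q_t}K-\mathbb E_{p_t}K=\frac{\operatorname{Cov}_{p_t}(K,W(K))}{\mathbb E_{p_t}W(K)}\ge\frac{e^\delta-1}{e^{\delta H}}\sum_{v,v'}p_t(v)p_t(v')\mathbf 1\{K(v)\ge1,\ K(v')=0\}.$$

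Averaging over the fresh coloring gives $\mathbb E[K_t\mid\text{past}]\ge H/q+c(1-\|p_t\|_2^2)$, where $c=c(q,H,\delta)>0$. By Azuma's inequality, $\sum_{t\text{ fresh}}(K_t-H/q)\ge chT/2$ with probability $1-o(1)$.

By Taylor's theorem, for $\theta\le1$ each term of (3) is at least $\rho\theta(K_t-H/q)-C'\rho\theta^2$, where $C'=C'(q,H)$. Taking $\theta$ to be a small multiple of $h$ gives $\mathcal E\ge c'\rho h^2T$. Since $\Lambda/\rho=\max\{\Lambda,N\log q\}$, Theorem 1(a) applies when $C_1$ is large. ∎

## B Failure Below the Threshold

We prove Theorem 1(b). Condition on $\mathcal Y$. There are finitely many possible profiles $g$. Let $n_g$ count the contexts with profile $g$. By compactness, it suffices to treat sequences along which $n_g/\Lambda\to a_g$ and $\rho\to\bar\rho>0$. Then $\sum_ga_g\le C$, and

$$F(\theta):=\sum_ga_g\big(1-M_g(\theta)^{\bar\rho}\big)\le1-\varepsilon\qquad(\theta\ge0).$$

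**Step 1: a pattern of colors that favors a competitor.** Consider arrays $\nu(g,c)\ge0$ supported on $\{a_g>0\}$. Write $\nu_g=\sum_c\nu(g,c)$, and define the nonnegative quantities

$$\mathsf D=\sum_g\Big(\nu_g\log\frac{\nu_g}{a_g}-\nu_g+a_g\Big),\qquad \mathsf I=\sum_{g,c}\nu(g,c)\log\frac{|G|\,\nu(g,c)}{\nu_g}.$$

We claim that some rational array satisfies

$$\sum_{g,c}\nu(g,c)g(c)\ge0,\qquad \mathsf D+\bar\rho\,\mathsf I<1.\tag{5}$$

Suppose first that some $g$ with $a_g>0$ takes a positive value. Then $F$ attains its maximum at a finite $\theta$. Set

$$\nu(g,c)=a_gM_g(\theta)^{\bar\rho-1}e^{\theta g(c)}/|G|,$$

and let $\Sigma$ denote the sum in (5). Since $F'(\theta)=-\bar\rho\Sigma$, maximality gives $\Sigma\ge0$ and $\theta\Sigma=0$. Substitution gives $\mathsf D+\bar\rho\,\mathsf I=F(\theta)+\bar\rho\theta\Sigma=F(\theta)$.

Otherwise, use the limit of this array as $\theta\to\infty$. It has $\Sigma=0$ and $\mathsf D+\bar\rho\,\mathsf I=F(\infty)$.

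In both cases (5) holds. Its first condition defines a rational polyhedral cone, on which $\mathsf D$ and $\mathsf I$ are continuous. We may therefore take $\nu$ rational. Below, $k$ is always an integer for which $k\nu$ is integral.

**Step 2: reduction to one block.** Replace each $n_g$ by an independent Poisson variable of mean $n_g$. Conditioning on an event of probability $N^{-O(1)}$ restores the original law.

For an $\ell=O(w)$ to be chosen, put $m=\ell+r$ and take $\lfloor N/m\rfloor$ disjoint blocks of $m$ consecutive stages in $[N]$. Call a block *bad* if $\Delta(e)\ge0$ for some nonzero $e$ supported on its first $\ell$ indices. Such an $e$ affects only the stages of that block, so these events are independent.

It suffices to show that each block is bad with probability at least $N^{-1+c}$ for some $c>0$. Indeed, a Chernoff bound then gives at least $N^{c/2}$ bad blocks, except with probability $\exp(-N^{c/2})$. This probability remains negligible after the conditioning. With that many competitors scoring at least $S(s)$, the decoder returns $s$ with probability at most $N^{-c/2}$.

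**Step 3: the case $\mathsf D+\mathsf I<1$.** Take $\ell=1$, let $e$ be a unit vector, and let $k=L+O(1)$. The numbers of contexts in the block with profile $g$ and color $A_xe[J_x]=c$ are independent Poisson variables with means $a_gL/|G|+o(L)$. By Stirling's formula, they all equal $k\nu(g,c)$ with probability $N^{-\mathsf D-\mathsf I+o(1)}$. On this event, $\Delta(e)\ge0$ by (5).

**Step 4: the case $\mathsf D+\mathsf I\ge1$.** Now $\bar\rho<1$, $\mathsf I>0$ and $w\log q=(1+o(1))L/\bar\rho$. Put

$$\sigma=\bar\rho\,\mathsf I\in(0,1),\qquad \ell=\lceil\sigma w/(1-\sigma)\rceil.$$

By (5), we can fix an integer $d\ge3/(1-\sigma)$ with $\mathsf D+2C/d<1-\sigma$. Number the stages of the block $1,\dots,m$, and cut them into $d$ nearly equal intervals. For large $N$, each has length between $\ell/d$ and $r/2$.

Take $k=L/(d(1-\sigma))+O(1)$. Each interval receives a Poisson number of contexts with profile $g$, of mean $a_gk+o(L)$. Moreover, $\ell\log q=dk\mathsf I+o(L)$.

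Require the two end intervals to be empty, and each inner interval to receive exactly $k\nu_g$ contexts of each profile $g$. For some $c>0$, this has probability at least

$$\exp\big(-k(d\mathsf D+2C)-o(L)\big)\ge N^{-1+2c}.$$

Fix any such positions. We show that the block is bad with probability $N^{-o(1)}$ over the matrices.

Call $e\in\mathbb F_q^\ell$ *admissible* if $e[j]\ne0$ at every inner stage. Each inner window contains $\Omega(L)$ coordinates of $[\ell]$, so $(1-o(1))q^\ell$ vectors are admissible. Let $Z$ count the admissible $e$ whose profile–color counts equal $k\nu$ in every inner interval. If $Z>0$, the block is bad.

For an admissible $e$, one interval has these counts with the multinomial probability

$$P_0=e^{-k\mathsf I+o(L)}=q^{-\ell/d}N^{o(1)}.$$

Hence $\mathbb EZ=(1-o(1))q^\ell P_0^{d-2}$.

For admissible $e,e'$, call an inner interval *dependent* if $e'[j]$ is a multiple of $e[j]$ at one of its stages. In any other interval, the colors of $e$ and $e'$ are independent. A pair with $h$ dependent intervals therefore contributes at most $P_0^{2(d-2)-h}$ to $\mathbb EZ^2$.

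To count these pairs, choose one stage in each of $h$ inner intervals. We claim that their windows cover at least $h\ell/d$ coordinates of $[\ell]$. This is clear if they cover all of $[\ell]$. Otherwise they miss some coordinate $i$, and each chosen stage $j$ satisfies $j<i$ or $j>i+r$.

- If $j<i$, its window contains the preceding interval, which lies in $[1,i)$.
- If $j>i+r$, its window contains the following interval shifted by $-r$, which lies in $(i,\ell]$.

These $h$ sets are disjoint, which proves the claim.

Given $e$ and the $h$ intervals, there are at most $(mq)^h$ choices of stages and multipliers. Each choice leaves at most $q^{\ell-h\ell/d}$ vectors $e'$. Thus

$$\mathbb EZ^2\le\sum_{h=0}^{d-2}\binom{d-2}{h}(mq)^hq^{2\ell-h\ell/d}P_0^{2(d-2)-h}\le N^{o(1)}(\mathbb EZ)^2.$$

It follows that $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge N^{-o(1)}$. ∎

## C Converse for Nonadaptive Encoders

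### C.1 Conditioning on the Text

Fix a text $y$ of positive probability. For each context $x$ in it, let

$$W_x(j,\xi,u)=\prod_{t:x_t=x}Q(y_t\mid y_{<t},j,\xi,u),\qquad Z_x=\int W_x(j,\xi,u)\,dP(\xi).$$

Given the payload and positions, the probability of a prefix is a product of such integrals, truncated to that prefix. At step $t$ only the factor of $x_t$ changes. By the second condition on nonadaptive encoders,

$$Z_x=\prod_{t:x_t=x}\Pr[y_t\mid y_{<t}],$$

whatever the stage $j$ and window $u=s[j]$.

Consequently, given $Y=y$, the payload and positions remain independent and uniform. Given these as well, the seeds are independent, with densities $f_{x,j,u}=W_x(j,\cdot,u)/Z_x$ relative to $P$. The key values of contexts absent from $y$ carry no information. Define

$$b_x=\mathbb E_{j,s}\int f_{x,j,s[j]}\log f_{x,j,s[j]}\,dP,$$

with $j$ and $s$ uniform. Then

$$0\le b_x\le-\log Z_x,\qquad \mathbb E\sum_xb_x=\mathbb E\log\frac{\prod_tq_t(y_t)}{\Pr[Y]}\le\mathbb E\sum_tD_t.\tag{6}$$

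The upper bound on $b_x$ uses $W_x\le1$. The gap in the last inequality is the divergence of the law of $Y$ from the model.

**Lemma 3 (Converse for a fixed text).** *Fix $\varepsilon\in(0,1)$ and $C$. Let $w\to\infty$, $w\le C\log N$ and $T\le C\Lambda$. If*

$$\sum_x(1-e^{-\rho b_x})\le(1-\varepsilon)\Lambda,$$

*then $\Pr[\hat s=s\mid Y=y]=o(1)$, uniformly over texts, encoders and decoders.*

**Proof of Theorem 2(b) and of the upper bound in Theorem 3.** For Theorem 2(b), we may assume $T\le T_{\rm na}=O(\Lambda)$. Pad the $b_x$ with zeros to $T$ terms. By (6) and Jensen's inequality,

$$\mathbb E\sum_x(1-e^{-\rho b_x})\le T(1-e^{-\rho b}).$$

Lemma 3 and Markov's inequality bound the success probability by $T/((1-\varepsilon)T_{\rm na})+o(1)$. Now let $\varepsilon\to0$.

For a distortion-free encoder, $Z_x=p_x$. Thus (6) gives $\sum_x(1-e^{-\rho b_x})\le U(y)$, and Lemma 3 applies whenever $U(y)\le(1-\varepsilon)\Lambda$. ∎

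### C.2 A Close and Nearly Symmetric Pair

**Lemma 4.** *For each $\eta>0$ there is an $n_0$ with the following property. Let $f_1,\dots,f_{n_0}$ be probability densities with $\|\sqrt{f_a}-\psi\|_2^2\le R$ for a common function $\psi$. Then two of them, $f$ and $f'$, with distinct indices, satisfy*

$$1-\int\sqrt{ff'}\le R+\eta,\qquad \Big|\int\sqrt{ff'}\log\frac f{f'}\Big|\le\eta.$$

*Proof.* Fix a small $\tau>0$ and then a large integer $k$. The functions $h_a=f_a^{1/2+\mathrm i\tau}$, set to zero where $f_a=0$, are unit vectors in complex $L^2$. For large $n_0$, Ramsey's theorem gives $2k$ indices and a number $z$ such that $|\langle h_a,h_{a'}\rangle-z|\le1/k$ for all $a<a'$ among them.

Let $h'$ and $h''$ be the averages of the first $k$ and the last $k$ of these vectors. Both squared norms are within $3/k$ of $\operatorname{Re}z$, and $\langle h',h''\rangle$ is within $1/k$ of $z$. Hence $\|h'-h''\|^2\le8/k$. Since $\operatorname{Im}\langle h',h''\rangle=\operatorname{Im}\langle h',h''-h'\rangle$, every selected pair satisfies

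$$|\operatorname{Im}\langle h_a,h_{a'}\rangle|\le2/k+\sqrt{8/k}\le5/\sqrt k.$$

For such a pair, put $u=\log(f/f')$. The imaginary part above is $\pm\int\sqrt{ff'}\sin(\tau u)$. We have $|\tau u-\sin\tau u|\le|\tau u|^3/6$ and

$$\sqrt{ff'}\,|u|^3=\max(f,f')\,e^{-|u|/2}|u|^3\le11(f+f').$$

Therefore $|\int\sqrt{ff'}\,u|\le5/(\tau\sqrt k)+4\tau^2\le\eta$ for every selected pair.

The first inequality of the lemma is trivial if $R\ge1$. Otherwise, average $1-\int\sqrt{ff'}=\frac12\|\sqrt f-\sqrt{f'}\|_2^2$ over the selected pairs. The average is $2k/(2k-1)$ times the variance of the vectors $\sqrt{f_a}$, and that variance is at most $R$. Some pair therefore has value at most $R+1/k\le R+\eta$. ∎

### C.3 Proof of Lemma 3

**Reduction to one block.** Let $\ell=O(w)$, $m=\ell+r$ and $\alpha=(1+1/L)/(N+r)$. Note that $\alpha\Lambda=(1+o(1))L/w$.

The block at $i\in[N-\ell+1]$ has *free symbols* $s_i,\dots,s_{i+\ell-1}$, *flanks* of $r$ symbols on each side, and stages $i,\dots,i+m-1$. On triples $(x,j,\xi)$ with $j$ among these stages, let $\mu$ be $\alpha$ times counting measure in $(x,j)$, times $P$. Write $f_s(x,j,\xi)=f_{x,j,s[j]}(\xi)$. In the *block experiment*, a decoder sees the flanks and a Poisson process of intensity $f_s\mu$, and guesses the free symbols.

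We show below that, for a suitable $\ell$ and some $c>0$, at least $cN$ blocks have optimal error at least $N^{-1+c}$. To see that this suffices, choose $B=\lfloor N/L^3\rfloor$ of them whose symbols, flanks included, are disjoint. A greedy choice works because each block meets $O(L)$ others. Reveal all payload symbols except their free symbols. Observations at other stages can then be simulated by the decoder.

A context lands in the chosen stages with probability $\pi=Bm/(N+r)=O(L^{-2})$. In the block experiments, it supplies at least one point with probability $1-e^{-(1+1/L)\pi}\ge\pi$. The true observations can thus be simulated from the block experiments by discarding points at random. These experiments are independent, so the success probability is at most $(1-N^{-1+c})^B=o(1)$.

It remains to find the blocks. Put $\nu_x=e^{-\rho b_x}$.

**The case $\rho<1$.** Here $\rho w\log q=L$. Define

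$$\mathsf D=\frac1\Lambda\sum_x(1-\nu_x+\nu_x\log\nu_x),\qquad \mathsf I=\frac1\Lambda\sum_x\nu_xb_x.$$

Both are nonnegative, and $\mathsf D+\rho\mathsf I=\Lambda^{-1}\sum_x(1-\nu_x)\le1-\varepsilon$. Take $\sigma=\rho\mathsf I+\varepsilon/2$ and $\ell=\lceil\sigma w/(1-\sigma)\rceil$. Then $m=(1+o(1))w/(1-\sigma)$ and $\ell=(1+o(1))\sigma m$. Also,

$$\frac{\rho\mathsf I}{\sigma}\le1-\frac\varepsilon2,\qquad \frac{\mathsf D}{1-\sigma}\le1-\frac\varepsilon2.\tag{7}$$

Consider the *thinned* experiment, of intensity $\nu f_s\mu$. Its mutual information with the free symbols, given the flanks, is at most its mean divergence from the process of intensity $\nu\mu$. This divergence is $\mathbb E_s\int\nu f_s\log f_s\,d\mu$. Each stage contributes a nonnegative amount and lies in at most $m$ blocks. The average over blocks is therefore at most

$$(1+o(1))\alpha m\Lambda\mathsf I=(1+o(1))\rho\mathsf I\,m\log q\le(1-\varepsilon/2+o(1))\,\ell\log q.$$

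By Markov's inequality, at least $\varepsilon N/8$ blocks have information at most $(1-\varepsilon/4)\ell\log q$. By Fano's inequality, every decoder for such a block errs with probability at least $\varepsilon/5$ in the thinned experiment.

The likelihood ratio of the thinned process to the original one is

$$\exp\Big(\alpha m\sum_x(1-\nu_x)\Big)\prod_{\text{points }(x,j,\xi)}\nu_x.$$

Under the thinned law, its logarithm has variance $\alpha m\sum_x\nu_x\log^2\nu_x=O(L)$. Its mean is $\alpha m\Lambda\mathsf D$, which is at most $(1-\varepsilon/2+o(1))L$ by (7). The ratio is thus at most $N^{1-\varepsilon/3}$ with probability $1-o(1)$. The error in the original experiment is at least $(\varepsilon/6)N^{-1+\varepsilon/3}$, as required.

**The case $\rho=1$.** Put $\eta=\varepsilon/(20C)$. Choose a constant $\ell$ with $(\varepsilon/12)q^\ell\ge n_0$, where $n_0$ is given by Lemma 4. Since $w\to\infty$, we have $m=(1+o(1))w$, and the total mass $\lambda$ of $\mu$ is at most $2CL$.

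Jensen's inequality gives $\int\sqrt f\,dP\ge\exp(-\frac12\int f\log f\,dP)$. Applying it again over $j$ and $s$ gives $\mathbb E_{j,s}\int\sqrt{f_{x,j,s[j]}}\,dP\ge\sqrt{\nu_x}$. Hence

$$\mathbb E_{j,s}\int\big(\sqrt{f_{x,j,s[j]}}-\sqrt{\nu_x}\big)^2dP\le1-\nu_x.$$

The average of $\int(\sqrt{f_s}-\sqrt\nu)^2d\mu$ over blocks and payloads is therefore at most $(1-\varepsilon+o(1))L$.

Call a block–payload pair *close* if this integral is at most $(1-\varepsilon/2)L$. By Markov's inequality, at least an $\varepsilon/3$ fraction of pairs are close. It follows that at least an $\varepsilon/6$ fraction of blocks have the following property: for at least an $\varepsilon/12$ fraction of the flank values, at least $(\varepsilon/12)q^\ell$ values of the free symbols are close.

Fix such a block and such flanks, and apply Lemma 4 with the measure $\mu/\lambda$. We obtain two values of the free symbols, with densities $f$ and $f'$, such that

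$$\lambda-\int\sqrt{ff'}\,d\mu\le(1-\varepsilon/2)L+\eta\lambda,\qquad \Big|\int\sqrt{ff'}\log\frac f{f'}\,d\mu\Big|\le\eta\lambda.$$

Let $V$ be the sum of $\log(f/f')$ over a Poisson process of intensity $\sqrt{ff'}\mu$. Then $|\mathbb EV|\le\eta\lambda$. Since $e^{-|u|/2}u^2\le5/2$, we also have $\operatorname{Var}V\le5\lambda$.

Relative to this process, the absolutely continuous parts of the two observation laws have densities $\exp(-\lambda+\int\sqrt{ff'}\,d\mu\pm V/2)$. For any decoder, the errors under the two values therefore sum to at least

$$\exp\Big(-\lambda+\int\sqrt{ff'}\,d\mu\Big)\,\mathbb Ee^{-|V|/2}\ \ge\ \exp\Big(-\big(1-\tfrac\varepsilon2\big)L-\tfrac32\eta\lambda-\tfrac12\sqrt{5\lambda}\Big)\ \ge\ N^{-1+\varepsilon/4},$$

where the first step uses Jensen's inequality. The block error is at least $(\varepsilon/12)q^{-\ell}N^{-1+\varepsilon/4}$, as required. ∎

## D Optimal Nonadaptive Constructions

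**Lemma 5.** *Let the model be diffuse, let $T\le N^2$, and use the contexts of Section 5.1. At each fresh step, suppose that a target set contains each token with probability $a$, independently across tokens and given the past. The encoder conditions $p_t$ on this set if its mass is at least $a'$. In all other cases it samples from $p_t$. Assume that $(a,a')$ comes from a fixed finite list with $0<a'<a$. Then, with probability $1-o(1)$, every step is fresh and every token lies in its target set.*

*Proof.* By Hoeffding's inequality, the mass is below $a'$ with probability at most $\exp(-2(a-a')^2/\|p_t\|_2^2)=N^{-\omega(1)}$.

Moreover, $\max_vq_t(v)\le\|p_t\|_2/a'=o(1)$ uniformly. Contexts shorter than $\lceil L\rceil$ have distinct lengths. For two full contexts to agree, each of $\lceil L\rceil$ successive tokens must equal an earlier, already determined token. This has probability $o(1)^{\lceil L\rceil}=N^{-\omega(1)}$. A union bound over steps and pairs of steps finishes the proof. ∎

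**Proof of Theorem 2(a).** Choose $a>e^{-b}$ close to $e^{-b}$, and then $H$ large, so that

$$(1+\varepsilon)\big(1-(a+q^{-H})^\rho\big)\ge(1+\varepsilon/2)(1-e^{-\rho b}).$$

This choice can be made independently of $N$ because $\rho$ is bounded away from zero.

Let the $\zeta_{x,c}$ be independent random token sets of density $a$. Sample as in Lemma 5, with target set $\zeta_{x_t,c_{x_t}(s)}$ and $a'=e^{-b}$. Then $D_t\le b$ always. Use $\varphi_t(\zeta)=\mathbf 1\{y_t\in\zeta\}$ at fresh steps and zero elsewhere.

On the event of Lemma 5,

$$M_{x_t}(\infty)=\frac{1+\#\{c\ne0:\ y_t\in\zeta'_{x_t,c}\}}{|G|}.$$

The sets $\zeta'_{x,c}$ with $c\ne0$ are independent of the text and of the target sets. These $T$ variables are therefore conditionally independent, with means at most $a+q^{-H}$. By the inequalities of Jensen and Chebyshev, $\mathcal E\ge(1+\varepsilon/2-o(1))\Lambda$ with probability $1-o(1)$. Apply Theorem 1(a) with $\varepsilon/4$. ∎

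**Proof of the lower bound in Theorem 3.** Let the $\zeta_{x,c}$ be independent sequences of independent uniform variables on $[0,1]$. At the $k$th occurrence of $x$, sample from $p_t$ by inverse transform, using the $k$th entry of $\zeta_{x,c_x(s)}$. No entry is reused, so the text has the law of the model.

Let $\varphi_t(\zeta)$ indicate that $\zeta$ would have produced $y_t$ at step $t$. Then $M_x(\infty)$ is the fraction of colors that reproduce every token following $x$. Given the text, each wrong color does so with probability $p_x$. The variables $M_x(\infty)$ are thus conditionally independent, and

$$\mathbb E[M_x(\infty)^\rho\mid Y]\le(p_x+q^{-H})^\rho\le p_x^\rho+q^{-H\rho}.$$

By Chebyshev's inequality, $\mathcal E\ge U(Y)-Cq^{-H\rho}\Lambda-\Lambda^{2/3}$ with probability $1-o(1)$. Choose a constant $H$ with $Cq^{-H\rho}\le\varepsilon/2$, and apply Theorem 1(a) with $\varepsilon/4$. ∎

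## E Online Allocation Analysis

**Proof of Theorem 4(b).** The chain rule gives $I(s;Y\mid\text{key})\le\mathbb E\sum_tD_t\le bT$. By Fano's inequality, the success probability is at most $(bT+\log2)/(N\log q)$. It remains to show that it is $o(1)$ when $T\le(1-\varepsilon)\Lambda$, for every fixed $\varepsilon>0$.

The positions of fresh steps can be drawn from a sequence of $T$ independent uniform stages. Take $\lfloor N/w\rfloor$ symbols spaced $w$ apart. Each lies in none of these $T$ windows with probability

$$\Big(1-\frac w{N+r}\Big)^T\ge N^{-1+\varepsilon-o(1)}.$$

These events concern disjoint sets of stages, so they are pairwise negatively correlated. By Chebyshev's inequality, the number $u$ of uncovered symbols tends to infinity in probability. The score does not depend on these symbols, so the decoder returns $s$ with conditional probability at most $q^{-u}$. ∎

**Proof of Theorem 4(a).** We use constants $a\in(0,1/2)$, $k$ and $H$, chosen at the end. We take $k=1$ whenever $w\le\sqrt L$.

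*Grouping.* Group the payload into $N'=\lceil N/k\rceil$ symbols of $\mathbb F_{q^k}$, padding with zeros. Put $w'=\lfloor(w-k+1)/k\rfloor$. Assign the $k$ original stages $j'k,\dots,j'k+k-1$ to the grouped stage $j'\in[N'+w'-1]$.

Since $w'k\le w-k+1$, these stages all lie in $[N+r]$, and each of their windows contains the grouped window of width $w'$ ending at $j'$. The remaining $O(k)$ stages are idle. Also, $(N'\log N')/w'=(1+o(1))\Lambda$.

*Key and decoder.* Let $G=\mathbb F_{q^k}^H$. Each context has a uniform $H\times w'$ matrix over $\mathbb F_{q^k}$. Applied to the grouped window, it defines a linear map $c_x$ from grouped payloads to $G$. At idle stages, put $c_x=0$.

The key also labels the tokens independently. The label $\chi_x(v)$ is the blank symbol $\bot$ with probability $1-a$, and is otherwise uniform in $G$. The score of $s'$ is minus the number of fresh steps with $\chi_{x_t}(y_t)\notin\{\bot,c_{x_t}(s')\}$. This is a trellis decoder.

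*Encoder.* Call a fresh step *active* if the rows of $c_{x_t}$ enlarge the span of the rows of all earlier fresh steps. Sample as in Lemma 5, with the following target sets.

- At an active step, use the tokens labeled $c_{x_t}(s)$, with mass threshold $a/(2|G|)$.
- At any other fresh step, use the blank tokens, with mass threshold $1-2a$.

There are at most $N'$ active steps. On every trajectory, therefore,

$$\sum_tD_t\le N'\log\frac{2|G|}a+T\log\frac1{1-2a}.\tag{8}$$

*Recovery.* On the event of Lemma 5, $s$ has the maximal score zero. The active rows span all the rows, so $s$ is the unique maximizer if the maps $c_{x_1},\dots,c_{x_T}$ have trivial common kernel.

The maps of successive fresh steps can be drawn from an i.i.d. sequence. With probability $1-o(1)$, a $1-o(1)$ fraction of its first $T$ terms are not idle. Given which terms these are, their grouped stages and matrices are independent and uniform.

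Apply (4) to them, with parameters $(q^k,N',w')$ and profiles $g(c)=-\mathbf 1\{c\ne0\}$. For these profiles, $\Delta(e)\ge0$ says exactly that $e$ is in the common kernel. The evidence is $(1-o(1))T(1-|G|^{-\rho'})$, where $\rho'$ is given by (1) with the new parameters. For large $N$, we have $\rho'\ge\rho_0:=\min\{1,1/(2C\log q)\}$. Since $T\ge(1+\varepsilon)\Lambda$, the kernel is trivial with probability $1-o(1)$, provided that

$$(1+\varepsilon)(1-q^{-kH\rho_0})\ge1+\varepsilon/2.\tag{9}$$

*Choice of constants.* Choose $a$ so that $-\log(1-2a)\le\varepsilon b/4$.

If $w\le\sqrt L$, take $k=1$ and $H$ large enough for (9). The first term of (8) is then $O(N)=o(T)$.

If $w>\sqrt L$, take $H=1$. Choose $k$ large enough for (9), and so that $k^{-1}\log(2/a)\le(\varepsilon/4)\log q$. For large $N$, the first term of (8) is at most

$$(1+\varepsilon/2)N\log q\le(1-\varepsilon/4)bT.$$

In both cases $\sum_tD_t\le bT$ for large $N$. ∎
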